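# Determinative Sets in Boolean Networks: A Junta Theorem for Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Boolean network turns independent binary inputs into a response, such as a state vector, an attractor, or a stationary distribution, and that responses are compared in some metric. How many inputs must be known to predict the response? We prove that if the response has entropy $H$ and average sensitivity $s$, then $\epsilon^{-O(1/\epsilon)}H$ inputs determine it up to mean error $\epsilon s$. The constants do not depend on the number of inputs, their biases, or the metric. This extends Friedgut's junta theorem from Boolean functions to maps into arbitrary metric spaces. We deduce it from a statement about perturbations: up to an additive error of mean $\epsilon s$, every such map is $\epsilon^{-O(1/\epsilon)}$-Lipschitz for the Hamming distance weighted by the influences. Both factors are optimal up to the constant in the exponent, so Friedgut's factor $e^{O(1/\epsilon)}$ does not carry over to general metrics. The entropy bound extends to dependent inputs generated by a Bayesian network of bounded in-degree, if sensitivity is measured with perturbations that propagate. Finally, for unate networks with independent inputs and bounded average sensitivity in the Hamming distance, we show that ranking the inputs by determinative power is optimal up to a constant factor in size and a small additive error.

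## 1 Introduction

Boolean networks (BNs) have served as models of gene regulation since the work of Kauffman [1]. In many of these models, a few nodes account for most of the behavior. Heckel, Schober and Bossert [2] proposed to measure the *determinative power* of a set of inputs by mutual information. In a model of *E. coli*, they found that a few inputs remove much of the uncertainty about the network's state, and that the functions of the network have small average sensitivity. A related observation is due to Borriello and Daniels [3]. In 49 biological models, the mean number of nodes that must be pinned to select an attractor is close to the logarithm of the number of attractors.

The theorems in [2] concern one Boolean function at a time. They leave open when a whole network has a small determinative set, and whether ranking single inputs finds one. The treatment of dependent inputs is posed there as a problem.

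For one Boolean function, tolerance to perturbations is enough. Building on Kahn, Kalai and Linial [4], Friedgut [5] proved that a function of uniform inputs with average sensitivity $s$ agrees, except with probability $\epsilon s$, with a function of $e^{O(1/\epsilon)}$ inputs, called a *junta*. Versions for real-valued functions appear in [6, 7, 8]. In [6, 9, 10], junta theorems are applied to the coordinates of a vector-valued map. Most outputs then receive a junta of their own, but the union of these juntas may contain all inputs.

Moreover, the response of a network with feedback or noise is a set of states or a distribution on states. Natural distances between such objects need not be comparable to sums of distances between Boolean functions [11]. The vector-valued influence inequalities of Cordero-Erausquin and Eskenazis [12] and of Ivanisvili and Stone [13] require a normed target with geometric structure, such as Rademacher type 2. In this paper, we assume only the triangle inequality. A Fourier expansion of the response is then not available, and our main tool is a sequence of couplings.

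### 1.1 Contributions

For independent inputs, we prove that tolerance to single random flips implies tolerance to flips of whole sets of inputs that are chosen with knowledge of the input vector (Theorem 1). From this, we obtain a determinative set whose size is linear in the entropy of the response (Theorem 2). At bounded average sensitivity, the least size of a determinative set therefore agrees with the rate-distortion function of the response, up to a constant factor and a small change in accuracy.

We then treat inputs generated by a Bayesian network (Theorem 3), and prove a guarantee for the ranking of [2] in unate networks (Theorem 4). A network of multiplexers shows that the constants in Theorems 1 and 2 have the correct order in the exponent (Theorem 5).

### 1.2 Outline

Section 2 fixes the setting. Section 3 contains the result on perturbations, and Section 4 the results on determinative sets. Unate networks are treated in Section 5 and the multiplexer network in Section 6. The theorems are proved in the appendices.

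## 2 Preliminaries

### 2.1 Boolean networks and their responses

A *response* is a map $F\colon\{-1,+1\}^n\to\mathcal M$, where $(\mathcal M,d)$ is a metric space. Since $F$ takes finitely many values, we let $\mathcal M$ be finite. None of our constants depends on $\mathcal M$. We have three examples in mind.

1. In a feed forward network, $F=(f_1,\dots,f_m)$ lists the states of the nodes as functions of the inputs. Here $\mathcal M=\{-1,+1\}^m$, and $d$ is the fraction of nodes that differ, i.e., the normalized Hamming distance.
2. In a network with feedback, $\mathbf x$ is the initial state and $F(\mathbf x)$ is the attractor it reaches. We can take for $d$ the Hausdorff distance induced by the normalized Hamming distance.
3. In a noisy network with external inputs $\mathbf x$, $F(\mathbf x)$ is the stationary distribution, assumed unique. We can take for $d$ the transportation distance.

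### 2.2 Notation

Except in Section 4.2 and Appendix D, the inputs $X_1,\dots,X_n$ are independent, with $p_j=\mathrm P[X_j=1]\in(0,1)$. We write $\mu_j$ for the distribution of $X_j$ and $\mu$ for that of $\mathbf X$. Subvectors are denoted by $\mathbf x_A$, $\mathbf x_{<j}$, and so on. The vector $\mathbf x\oplus e_j$ is $\mathbf x$ with entry $j$ flipped, and $\mathbf x\triangle\mathbf x'=\{j: x_j\ne x'_j\}$.

Entropy $H$ and mutual information $\mathrm{MI}$ are measured in bits, and $h$ is the binary entropy function. Throughout,

$$0<\epsilon\le\tfrac12,\qquad L=\epsilon^{-600/\epsilon}.$$

### 2.3 Standard inequalities

From information theory [14], we use the chain rule, Fano's inequality, the bound $h(u)\le2\sqrt u$, and Pinsker's inequality. For a random variable $W\in\{-1,+1\}$ and a finitely valued $S$, the latter gives

$$\mathrm{MI}(W;S)\ge 2\,\mathbb E\big[(\mathrm P[W=1\mid S]-\mathrm P[W=1])^2\big].\tag{1}$$

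**Hypercontractivity** ([15], Chapter 10): Let $q>2$, $\lambda_j=\min(p_j,1-p_j)$, and $\rho_j=(q-1)^{-1/2}\lambda_j^{1/2-1/q}$. Obtain $\tilde{\mathbf x}$ from $\mathbf x$ by keeping entry $j$ with probability $\rho_j$ and otherwise redrawing it from $\mu_j$, independently for all $j$. Then the operator $\mathcal Tg(\mathbf x)=\mathbb E[g(\tilde{\mathbf x})]$ satisfies

$$\|\mathcal Tg\|_{L^2(\mu)}\le\|g\|_{L^{q/(q-1)}(\mu)}.\tag{2}$$

This is the General Hypercontractivity Theorem of [15] in each coordinate, tensorized in the usual way.

**Kantorovich duality:** Let $g$ be a real function of two input vectors. The maximum of $\mathbb E[g(\mathbf X,\mathbf X')]$ over all pairs with both marginals $\mu$ equals the minimum of $\mathbb E[a(\mathbf X)+b(\mathbf X)]$ over all functions $a,b$ with $a(\mathbf x)+b(\mathbf x')\ge g(\mathbf x,\mathbf x')$. This is linear programming duality.

**Summation by parts:** If $a_1\ge\dots\ge a_n\ge0$, and $\sum_{j\le k}b_j\le\sum_{j\le k}b'_j$ for every $k$, then $\sum_j a_jb_j\le\sum_j a_jb'_j$.

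## 3 Influence and average sensitivity

We first extend the usual measures of perturbations to responses.

**Definition 1.** The influence of input $j$ on $F$ is

$$I_j(F)=\mathbb E\big[d(F(\mathbf X),F(\mathbf X\oplus e_j))\big].$$

For $A\subseteq[n]$, let $I_A(F)=\sum_{j\in A}I_j(F)$. The average sensitivity is $\mathrm{as}(F)=I_{[n]}(F)$.

In the first example of Section 2.1, $\mathrm{as}(F)$ is the mean of the $\mathrm{as}(f_i)$. In the second, it is the mean number of nodes by which the attractor moves when one randomly chosen node is flipped.

For uniform inputs and a fixed set $A$, flipping the inputs in $A$ moves the response by at most $I_A(F)$ on average. Our first result says that a similar bound holds when $A$ may depend on the input vector.

**Theorem 1.** *Let $F$ be a response with values in any metric space, and let $\mu$ be a product distribution.*

*(a) If $\mathbf X$ and $\mathbf X'$ both have distribution $\mu$, then, whatever their joint distribution,*

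$$\mathbb E\big[d(F(\mathbf X),F(\mathbf X'))\big]\le L\,\mathbb E\big[I_{\mathbf X\triangle\mathbf X'}(F)\big]+2\epsilon\,\mathrm{as}(F).$$

*(b) There is a function $r\ge0$ with $\mathbb E[r(\mathbf X)]\le\epsilon\,\mathrm{as}(F)$ such that, for all $\mathbf x,\mathbf x'$,*

$$d(F(\mathbf x),F(\mathbf x'))\le L\,I_{\mathbf x\triangle\mathbf x'}(F)+r(\mathbf x)+r(\mathbf x').$$

*Proof.* See Appendix B. ∎

Suppose that $\mathrm P[X_j\ne X'_j]\le\delta$ for every $j$. Optimizing over $\epsilon$ in (a) shows that the response moves on average by

$$O\Big(\mathrm{as}(F)\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.$$

The additive term in (a) cannot be dropped. As an example, take the multiplexer with $\ell$ uniform address bits and $2^\ell$ uniform data bits. Flipping the addressed data bit preserves $\mu$ and always changes the output, although the influence of that bit is only $2^{-\ell}$.

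The difficulty in the proof is that a path from $\mathbf X$ to $\mathbf X'$ may run through the rare states at which a flip is very damaging. We reduce the problem to pairs for which each flip can be charged to the cheaper of the two ends of the path. After a little noise has been added to one end, both ends are seldom expensive at once.

Perturbations that do not preserve $\mu$ can be handled by filtering the inputs.

**Corollary 1.** *With $r$ as in Theorem 1, there is a map $\pi$ from $\{-1,+1\}^n$ to itself such that, for all $\mathbf x,\mathbf x'$,*

$$d\big(F(\mathbf x),F(\pi(\mathbf x'))\big)\le 2L\,I_{\mathbf x\triangle\mathbf x'}(F)+2r(\mathbf x).$$

*Proof.* Let $\mathbf z=\pi(\mathbf x')$ minimize $r(\mathbf z)+LI_{\mathbf z\triangle\mathbf x'}(F)$. The minimum is at most $r(\mathbf x)+LI_{\mathbf x\triangle\mathbf x'}(F)$. Apply (b) to $\mathbf x$ and $\mathbf z$, and use $I_{\mathbf x\triangle\mathbf z}\le I_{\mathbf x\triangle\mathbf x'}+I_{\mathbf z\triangle\mathbf x'}$. ∎

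## 4 Mutual information and determinative sets

We now ask how many inputs are needed to predict the response.

**Definition 2.** The residual error of $A\subseteq[n]$ is

$$\mathrm{err}_F(A)=\min_g\mathbb E\big[d(F(\mathbf X),g(\mathbf X_A))\big],$$

where $g$ ranges over maps into $\mathcal M$. The determinative number $k_F(\gamma)$ is the least size of a set $A$ with $\mathrm{err}_F(A)\le\gamma$.

**Definition 3.** A description is a random variable $Y$ with values in $\mathcal M$, jointly distributed with $\mathbf X$. The rate-distortion function $R_F(\gamma)$ is the minimum of $\mathrm{MI}(Y;\mathbf X)$ over all descriptions with $\mathbb E[d(F(\mathbf X),Y)]\le\gamma$.

Randomization does not improve a prediction. That is, if $Y$ is conditionally independent of $\mathbf X$ given $\mathbf X_A$, then

$$\mathrm{err}_F(A)\le\mathbb E\big[d(F(\mathbf X),Y)\big],\tag{3}$$

as one sees by choosing the best value of $Y$ for each value of $\mathbf X_A$.

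### 4.1 Independent inputs

**Theorem 2.** *Let $F$ be a response with values in any metric space, and let $\mathbf X$ be product distributed. Let $Y$ be a description and $R=\mathrm{MI}(Y;\mathbf X)$. Let $A$ be either*

*(i) the set of inputs $j$ with $L^3R\,I_j(F)>\mathrm{as}(F)$, or*

*(ii) any set that maximizes $\mathrm{MI}(Y;\mathbf X_A)-|A|/L^3$.*

*Then*

$$|A|\le L^3R\qquad\text{and}\qquad \mathrm{err}_F(A)\le\mathbb E\big[d(F(\mathbf X),Y)\big]+3\epsilon\,\mathrm{as}(F).$$

*In particular, taking $Y=F(\mathbf X)$, at most $L^3H(F(\mathbf X))$ inputs determine the response up to error $3\epsilon\,\mathrm{as}(F)$.*

*Proof.* See Appendix C. ∎

Rule (i) selects inputs by their sensitivity to perturbations. Rule (ii) selects a set by its determinative power, at a fixed price per input. For $Y=F(\mathbf X)$, rule (ii) does not involve $d$, so the same set serves for every metric on the responses.

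**Corollary 2.** *For product distributed $\mathbf X$ and every $\gamma\ge0$,*

$$R_F(\gamma)\le k_F(\gamma)\qquad\text{and}\qquad k_F\big(\gamma+3\epsilon\,\mathrm{as}(F)\big)\le L^3R_F(\gamma).$$

*Proof.* A predictor $g(\mathbf X_A)$ is a description with entropy at most $|A|$. The second inequality is Theorem 2. ∎

In this sense, a network with bounded average sensitivity has a small determinative set if and only if its response can be compressed. Neither low sensitivity nor low entropy suffices alone. For uniform inputs, the identity map has average sensitivity one and the majority function has entropy at most one. Both require a constant fraction of the inputs for a small residual error.

We give two examples of the bound. For a network with feedback, $H(F(\mathbf X))$ is the basin entropy [16], which is at most $\log_2N$ if there are $N$ attractors. The initial states of $L^3\log_2N$ nodes therefore predict the attractor up to error $3\epsilon\,\mathrm{as}(F)$. This is the scaling observed in [3], although approximate prediction is a different task from the exact control studied there.

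Next, let $F$ take values in the unit ball of a normed space of dimension $N$, and let $0<\gamma\le1$. Rounding to a $\gamma$-net, which we adjoin to $\mathcal M$, gives a description with $R\le N\log_2(3/\gamma)$. Hence $L^3N\log_2(3/\gamma)$ inputs suffice for error $\gamma+3\epsilon\,\mathrm{as}(F)$, whatever the norm.

For a Boolean function, Theorem 2 gives Friedgut's theorem with an extra factor $\log(1/\epsilon)$ in the exponent. For the Hamming distance, versions of Theorems 1 and 2 can also be derived from Friedgut's argument, applied node by node. To reach a general metric this way, one would embed $\mathcal M$ into $\ell_1$. The distortion can be of order $\log|\mathcal M|$, and it would enter the exponent. In Theorem 2, the dependence on $\log|\mathcal M|$ is at most linear.

### 4.2 Dependent inputs

Let each input $j$ have a set of parents $\mathrm{pa}(j)\subseteq[j-1]$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1)$. We generate $\mathbf X$ by setting

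$$X_j=+1\quad\text{if and only if}\quad \xi_j<p_j(\mathbf X_{\mathrm{pa}(j)}),$$

where the $p_j$ are arbitrary functions with values in $[0,1]$. Every Bayesian network of binary variables has this form.

A perturbation of one input now spreads to its descendants. Let $\mathbf X^{j,+}$ and $\mathbf X^{j,-}$ be obtained by clamping $X_j$ to $+1$ and $-1$, respectively, and recomputing the later inputs with the same $\xi$. The *propagated sensitivity* is

$$\mathrm{as}^*(F)=\sum_{j=1}^n\mathbb E\big[d(F(\mathbf X^{j,+}),F(\mathbf X^{j,-}))\big].$$

It equals $\mathrm{as}(F)$ if no input has parents.

**Theorem 3.** *Let $\mathbf X$ be generated as above, with at most $\kappa$ parents per input. For every response $F$ and every description $Y$, there is a set $A$ with*

$$|A|\le(\kappa+1)L^3\,\mathrm{MI}(Y;\mathbf X)\qquad\text{and}\qquad \mathrm{err}_F(A)\le\mathbb E\big[d(F(\mathbf X),Y)\big]+6\epsilon\,\mathrm{as}^*(F).$$

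*Proof.* See Appendix D. ∎

No decay of correlations is assumed. Strong dependencies can, however, make $\mathrm{as}^*(F)$ large.

## 5 Unate networks

A Boolean function is *unate* if it is nondecreasing or nonincreasing in each variable. Let $F=(f_1,\dots,f_m)$ be a feed forward network with the normalized Hamming distance. In [2], the inputs are ranked by

$$D(j)=\sum_{i=1}^m\mathrm{MI}(f_i(\mathbf X);X_j).$$

This quantity can be estimated from pairwise statistics, without perturbing the network. For $1\le k\le n$, let $A_k$ consist of $k$ inputs with the largest values of $D(j)$.

**Theorem 4.** *Let $f_1,\dots,f_m$ be unate functions of product distributed inputs, and let $d$ be the normalized Hamming distance. For every set $A$ and every $k\ge L^4|A|$,*

$$\mathrm{err}_F(A_k)\le\mathrm{err}_F(A)+\epsilon\,(6\,\mathrm{as}(F)+2).$$

*Moreover, if $k\ge L^7H(F(\mathbf X))$ and $\eta=\epsilon\,(9\,\mathrm{as}(F)+2)\le\frac12$, then*

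$$\sum_{i=1}^mH(f_i(\mathbf X)\mid\mathbf X_{A_k})\le m\,h(\eta).$$

*Proof.* See Appendix E. ∎

The last sum is the curve computed for *E. coli* in [2]. The theorem needs no bound on the in-degrees. It does need unateness: for uniform inputs, the arguments of a PARITY2 node gain nothing in $D$ from that node, and can be ranked below irrelevant inputs.

## 6 A multiplexer network

We finally show that the factor $\log(1/\epsilon)$ in the exponent is needed. Fix positive integers $\ell$ and $M$. The network has $m=M2^\ell$ nodes, indexed by pairs $(S,u)$ with $S\subseteq[\ell]$ and $u\in[M]$. Its inputs are uniform. They consist of address bits $a_1,\dots,a_\ell$ and of data bits $x_{S,u,\alpha}$ for $\alpha\in\{-1,+1\}^S$. Node $(S,u)$ has the state

$$y_{S,u}=x_{S,u,\mathbf a_S}.$$

We compare state vectors by

$$d(\mathbf y,\mathbf y')=\min_{Q\subseteq[\ell]}\left(\frac{|Q|}{\ell}+\frac{|\{(S,u): S\cap Q=\emptyset,\ y_{S,u}\ne y'_{S,u}\}|}{m}\right).\tag{4}$$

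Thus a single node can be corrected at cost $1/m$, and all targets of one address bit can be corrected together at cost $1/\ell$. The triangle inequality follows by taking the union of two minimizing sets $Q$.

**Theorem 5.** *Let $\epsilon$ be sufficiently small, and let $\ell=\lfloor\log_2(1/\epsilon)/(25\epsilon)\rfloor$. For every $M$, the response $F$ of this network satisfies*

$$k_F\big(3\epsilon\,\mathrm{as}(F)\big)>\epsilon^{-1/(250\epsilon)}\,H(F(\mathbf X)).$$

*Consequently, Theorems 1 and 2 become false if $L$ is replaced by $\epsilon^{-1/(750\epsilon)}$.*

*Proof.* See Appendix F. ∎

## 7 Conclusion

For independent inputs and bounded average sensitivity, the number of inputs needed to predict a response approximately is governed by the number of bits needed to describe it. This holds in every metric, and we determined the order of the exponent in the constant. For unate networks and the Hamming distance, a suitable set can be read off from the determinative powers of single inputs.

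Our constants are too large to give numerical bounds for a network of the size of the *E. coli* model. It would be useful to find classes of networks and metrics for which they are polynomial in $1/\epsilon$. We also do not know whether a bound on the noise sensitivity, in place of the average sensitivity, leads to similar results in general metrics.

# Appendices

## A Five lemmas

In Appendices A to C, we write $I_j=I_j(F)$ and $s=\mathrm{as}(F)$. We assume $s>0$, since otherwise $F$ is constant and the error bounds are trivial. For random input vectors $\mathbf U,\mathbf V$, let

$$\mathrm{dist}(\mathbf U,\mathbf V)=\mathbb E\big[d(F(\mathbf U),F(\mathbf V))\big].$$

This quantity satisfies the triangle inequality. The influence of input $j$ given the earlier inputs is

$$w_j(\mathbf x_{<j})=\mathbb E\big[d\big(F(\mathbf x_{<j},+1,\mathbf X_{>j}),F(\mathbf x_{<j},-1,\mathbf X_{>j})\big)\big],$$

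so that $\mathbb E[w_j(\mathbf X_{<j})]=I_j$.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration. We call $\mathbf U$ *adapted* if each $U_j$ is $\mathcal F_j$-measurable. We call it *fresh* if, in addition, the conditional distribution of $U_j$ given $\mathcal F_{j-1}$ is $\mu_j$. A fresh vector has distribution $\mu$, and $\mathbf U_{>j}$ is independent of $\mathcal F_j$. An adapted vector with distribution $\mu$ need not be fresh.

We will sometimes adjoin auxiliary random variables at each step $j$, independent of each other and of $\mathcal F_n$. This preserves adaptedness and freshness.

**Lemma 1.** *If $\mathbf U$ is adapted and $\mathbf V$ is fresh, then*

$$\mathrm{dist}(\mathbf U,\mathbf V)\le\sum_j\mathbb E\big[\mathbf 1_{\{U_j\ne V_j\}}\,w_j(\mathbf U_{<j})\big].$$

*Proof.* The vectors $(\mathbf U_{\le j},\mathbf V_{>j})$, $j=0,\dots,n$, lead from $\mathbf V$ to $\mathbf U$. In step $j$, the response moves by

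$$\mathbf 1_{\{U_j\ne V_j\}}\,d\big(F(\mathbf U_{<j},+1,\mathbf V_{>j}),F(\mathbf U_{<j},-1,\mathbf V_{>j})\big).$$

Since $\mathbf V$ is fresh, the conditional expectation of this expression given $\mathcal F_j$ is $\mathbf 1_{\{U_j\ne V_j\}}w_j(\mathbf U_{<j})$. ∎

If both vectors are fresh, each flip can be charged to the cheaper one.

**Lemma 2.** *If $\mathbf U$ and $\mathbf V$ are fresh, then*

$$\mathrm{dist}(\mathbf U,\mathbf V)\le\sum_j\mathbb E\big[\mathbf 1_{\{U_j\ne V_j\}}\min\big(w_j(\mathbf U_{<j}),w_j(\mathbf V_{<j})\big)\big].$$

*Proof.* Let $W_j=V_j$ if $w_j(\mathbf U_{<j})\le w_j(\mathbf V_{<j})$, and $W_j=U_j$ otherwise. The choice is $\mathcal F_{j-1}$-measurable, so $\mathbf W$ is fresh. Apply Lemma 1 to $(\mathbf U,\mathbf W)$ and to $(\mathbf V,\mathbf W)$, and add the bounds. An index with $U_j\ne V_j$ contributes to exactly one of them, with the smaller weight. Other indices contribute nothing. ∎

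In the next two lemmas, $0<t\le\frac12$ and $K=t^{-5/t}$.

**Lemma 3.** *If $\mathbf U$ and $\mathbf V$ are fresh, then*

$$\mathrm{dist}(\mathbf U,\mathbf V)\le2ts+K\sum_jI_j\,\mathrm P[U_j\ne V_j].$$

*Proof.* Obtain $\tilde{\mathbf V}$ from $\mathbf V$ by the noise in (2) with $q=2+t$. Adjoin the randomness used for entry $j$ at step $j$. Then $\mathbf U$, $\mathbf V$ and $\tilde{\mathbf V}$ are fresh. We have $1-\rho_j\le-\ln\rho_j\le\frac t2+\frac t4\ln(1/\lambda_j)$ and $2p_j(1-p_j)\le\min(\frac12,2\lambda_j)$. Hence

$$\mathrm P[\tilde V_j\ne V_j\mid\mathcal F_{j-1}]=2p_j(1-p_j)(1-\rho_j)\le\frac t4+\frac t{2e}\le\frac t2.\tag{5}$$

Lemma 1 now gives $\mathrm{dist}(\mathbf V,\tilde{\mathbf V})\le ts/2$.

For any set $E$ of input vectors, the Cauchy–Schwarz inequality and (2) yield

$$\mathrm P[\mathbf U\in E,\tilde{\mathbf V}\in E]=\mathbb E\big[\mathbf 1_E(\mathbf U)\,\mathcal T\mathbf 1_E(\mathbf V)\big]\le\mu(E)^{\frac12+\frac{1+t}{2+t}}\le\mu(E)^{1+t/5}.$$

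If $\mu(E)\le1/K$, the right-hand side is at most $t\,\mu(E)$.

Let $m_j=\min(w_j(\mathbf U_{<j}),w_j(\tilde{\mathbf V}_{<j}))$ and $E_u=\{\mathbf x:w_j(\mathbf x_{<j})>u\}$. By Markov's inequality, $\mu(E_u)\le1/K$ for $u>KI_j$. Therefore

$$\mathbb E[(m_j-KI_j)_+]=\int_{KI_j}^\infty\mathrm P[\mathbf U\in E_u,\tilde{\mathbf V}\in E_u]\,du\le t\int_0^\infty\mu(E_u)\,du=tI_j.\tag{6}$$

Next,

$$\mathbf 1_{\{U_j\ne\tilde V_j\}}m_j\le\mathbf 1_{\{V_j\ne\tilde V_j\}}m_j+\mathbf 1_{\{U_j\ne V_j\}}KI_j+(m_j-KI_j)_+.$$

The variable $m_j$ is $\mathcal F_{j-1}$-measurable and has mean at most $I_j$. By (5), the first term on the right thus has mean at most $tI_j/2$. Lemma 2 and (6) give

$$\mathrm{dist}(\mathbf U,\tilde{\mathbf V})\le\tfrac32ts+K\sum_jI_j\,\mathrm P[U_j\ne V_j].$$

Adding $\mathrm{dist}(\mathbf V,\tilde{\mathbf V})$ proves the lemma. ∎

We now remove the assumption that $\mathbf U$ is fresh. To do so, we redraw the entries at which the past of $\mathbf U$ makes a disagreement likely.

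**Lemma 4.** *If $\mathbf U$ is adapted and has distribution $\mu$, and $\mathbf V$ is fresh, then*

$$\mathrm{dist}(\mathbf U,\mathbf V)\le5ts+\frac{2K}{t}\sum_jI_j\,\mathrm P[U_j\ne V_j].$$

*Proof.* Let $\phi_j=\mathrm P[U_j\ne V_j\mid\mathbf U_{<j}]$, and let $B_j$ be the event $\phi_j>t$. Then $\mathrm P[B_j]\le\mathrm P[U_j\ne V_j]/t$. Let $\mathbf G$ have distribution $\mu$ and be independent of $\mathcal F_n$. Define

$$(U'_j,V'_j)=\begin{cases}(G_j,G_j)&\text{on }B_j,\\ (U_j,V_j)&\text{otherwise.}\end{cases}$$

We go from $\mathbf U$ to $\mathbf V$ through $\mathbf U'$ and $\mathbf V'$, using two filtrations.

First consider $\mathcal G_j=\sigma(\mathbf U_{\le j},\mathbf G_{\le j})$. Since $\mathbf U$ has distribution $\mu$ and $B_j\in\mathcal G_{j-1}$, both $\mathbf U$ and $\mathbf U'$ are fresh for this filtration. Next consider $\mathcal F'_j=\sigma(\mathcal F_j,\mathbf G_{\le j})$. For this filtration, $\mathbf V$ and $\mathbf V'$ are fresh, and $\mathbf U'$ is adapted. In each of the pairs $(\mathbf U,\mathbf U')$ and $(\mathbf V,\mathbf V')$, entry $j$ can differ only on $B_j$. Two applications of Lemma 3 give

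$$\mathrm{dist}(\mathbf U,\mathbf U')+\mathrm{dist}(\mathbf V,\mathbf V')\le4ts+\frac{2K}{t}\sum_jI_j\,\mathrm P[U_j\ne V_j].$$

For the middle step, apply Lemma 1 with the filtration $(\mathcal F'_j)$:

$$\mathrm{dist}(\mathbf U',\mathbf V')\le\sum_j\mathbb E\big[\mathbf 1_{\{U_j\ne V_j\}}\mathbf 1_{B_j^c}\,w_j(\mathbf U'_{<j})\big].$$

The factor $\mathbf 1_{B_j^c}w_j(\mathbf U'_{<j})$ is $\mathcal G_{j-1}$-measurable. As $\mathbf G$ is independent of $(\mathbf U,\mathbf V)$, we have $\mathrm P[U_j\ne V_j\mid\mathcal G_{j-1}]=\phi_j$, which is at most $t$ on $B_j^c$. Since $\mathbf U'$ has distribution $\mu$, the sum is at most $t\sum_j\mathbb E[w_j(\mathbf U'_{<j})]=ts$. ∎

The last lemma is Marton's sequential coupling [17].

**Lemma 5.** *Let $\mathbf X$ have distribution $\mu$. Let $S_0,\dots,S_n$ be finitely valued random variables such that $S_j$ determines $S_{j-1}$ and $X_j$. Let $\xi_1,\dots,\xi_n$ be independent uniform variables, independent of $S_n$. Then there is a vector $\mathbf Z$, fresh for $\mathcal F_j=\sigma(S_j,\xi_1,\dots,\xi_j)$, with*

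$$\mathrm P[Z_j\ne X_j]\le\sqrt{\mathrm{MI}(X_j;S_{j-1})/2}.$$

*Proof.* Let $\theta_j=\mathrm P[X_j=1\mid S_{j-1}]=\mathrm P[X_j=1\mid\mathcal F_{j-1}]$. We obtain $Z_j$ from $X_j$ using $\xi_j$. If $\theta_j\ge p_j$, change $+1$ to $-1$ with probability $1-p_j/\theta_j$. Otherwise, change $-1$ to $+1$ with probability $1-(1-p_j)/(1-\theta_j)$. Then $\mathbf Z$ is fresh and $\mathrm P[Z_j\ne X_j]=\mathbb E|\theta_j-p_j|$. The bound follows from the Cauchy–Schwarz inequality and (1). ∎

## B Proof of Theorem 1

We start with (a). Number the inputs so that $I_1\ge\dots\ge I_n$. Let

$$N_j=\mathbf 1_{\{X_j\ne X'_j\}},\qquad\delta_j=\mathbb E[N_j],\qquad\delta=\frac1s\sum_jI_j\delta_j.$$

Then $\delta\le1$ and $\mathbb E[I_{\mathbf X\triangle\mathbf X'}(F)]=s\delta$.

Apply Lemma 5 with $S_j=(\mathbf X_{\le j},\mathbf X'_{\le j})$. Since the entries of $\mathbf X$ are independent,

$$c_j:=\mathrm{MI}(X_j;S_{j-1})=\mathrm{MI}(X_j;\mathbf N_{<j}\mid\mathbf X_{<j}).$$

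For every $k$, the chain rule gives

$$\sum_{j\le k}c_j\le\sum_{j\le k}\mathrm{MI}(X_j;\mathbf N_{\le k}\mid\mathbf X_{<j})=\mathrm{MI}(\mathbf X_{\le k};\mathbf N_{\le k})\le\sum_{j\le k}h(\delta_j).$$

By summation by parts and concavity, $\sum_jI_jc_j\le\sum_jI_jh(\delta_j)\le s\,h(\delta)\le2s\sqrt\delta$. The vector $\mathbf Z$ of Lemma 5 therefore satisfies

$$\sum_jI_j\,\mathrm P[Z_j\ne X_j]\le\Big(\frac s2\sum_jI_jc_j\Big)^{1/2}\le s\delta^{1/4},$$

and hence also

$$\sum_jI_j\,\mathrm P[Z_j\ne X'_j]\le s\delta^{1/4}+s\delta\le2s\delta^{1/4}.$$

Both $\mathbf X$ and $\mathbf X'$ are adapted and have distribution $\mu$, and $\mathbf Z$ is fresh. Lemma 4, applied to $(\mathbf X,\mathbf Z)$ and to $(\mathbf X',\mathbf Z)$, gives

$$\mathrm{dist}(\mathbf X,\mathbf X')\le10ts+\frac{6K}{t}s\delta^{1/4}\le11ts+\frac{1296K^4}{t^7}\,s\delta.$$

In the last step we used $u\le t+u^4/t^3$ for $u\ge0$.

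Choose $t=\epsilon/6$. Then $11t\le2\epsilon$ and $\epsilon^4\le t\le1/12$, so that

$$1296K^4t^{-7}\le t^{-10-20/t}\le t^{-21/t}\le\epsilon^{-504/\epsilon}\le L.$$

This proves (a).

For (b), let $g(\mathbf x,\mathbf x')=d(F(\mathbf x),F(\mathbf x'))-LI_{\mathbf x\triangle\mathbf x'}(F)$. By (a) and Kantorovich duality, there are functions $a,b$ with $g(\mathbf x,\mathbf x')\le a(\mathbf x)+b(\mathbf x')$ and $\mathbb E[a(\mathbf X)+b(\mathbf X)]\le2\epsilon s$. Let $r=(a+b)/2$. Since $g$ is symmetric, $g(\mathbf x,\mathbf x')\le r(\mathbf x)+r(\mathbf x')$. Since $g(\mathbf x,\mathbf x)=0$, we have $r\ge0$. ∎

## C Proof of Theorem 2

Number the inputs so that $A=\{1,\dots,a\}$ and $I_{a+1}\ge\dots\ge I_n$. For $j>a$, let

$$c_j=\mathrm{MI}(X_j;Y\mid\mathbf X_{<j})=\mathrm{MI}(X_j;(\mathbf X_{<j},Y)).$$

We first show that in both cases

$$a\le L^3R\qquad\text{and}\qquad\sum_{j>a}I_jc_j\le s/L^3.\tag{7}$$

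In case (i), summing the defining inequality over $A$ gives the first bound. The chain rule gives $\sum_{j>a}c_j\le R$, and $RI_j\le s/L^3$ for $j>a$. This gives the second bound.

In case (ii), comparing $A$ with the empty set gives the first bound. Comparing $A$ with $[k]$ for $k>a$ gives

$$\sum_{a<j\le k}c_j=\mathrm{MI}(Y;\mathbf X_{\le k})-\mathrm{MI}(Y;\mathbf X_A)\le(k-a)/L^3.$$

The second bound follows by summation by parts.

Now apply Lemma 5 with $S_j=\mathbf X_{\le j}$ for $j<a$ and $S_j=(\mathbf X_{\le j},Y)$ for $j\ge a$. We obtain $\mathbf Z$ with distribution $\mu$, such that $\mathbf Z_A=\mathbf X_A$ and $\mathrm P[Z_j\ne X_j]\le\sqrt{c_j}$ for $j>a$. By Theorem 1(a), the Cauchy–Schwarz inequality and (7),

$$\mathrm{dist}(\mathbf X,\mathbf Z)\le2\epsilon s+L\Big(s\sum_{j>a}I_jc_j\Big)^{1/2}\le2\epsilon s+\frac{s}{\sqrt L}\le3\epsilon s.$$

Since $\mathbf Z$ is fresh, $\mathbf Z_{>a}$ is independent of $S_a=(\mathbf Z_A,Y)$. Thus $Y$ is conditionally independent of $\mathbf Z$ given $\mathbf Z_A$. Inequality (3), with $\mathbf Z$ in place of $\mathbf X$, yields

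$$\mathrm{err}_F(A)\le\mathbb E\big[d(F(\mathbf Z),Y)\big]\le\mathbb E\big[d(F(\mathbf X),Y)\big]+3\epsilon s.\qquad∎$$

## D Proof of Theorem 3

We encode each $\xi_j$ by its binary digits, a device that goes back to [18]. Assume first that all values of the functions $p_j$ are multiples of $2^{-b}$. Then $\mathbf X$ is a function of the vector $\mathbf W$ of the first $b$ digits of all $\xi_j$. These digits are independent and uniform. Write $F(\mathbf X)=F'(\mathbf W)$.

Fix all $\xi_l$ with $l\ne j$. This fixes $\mathbf X^{j,+}$, $\mathbf X^{j,-}$ and the threshold $p_j(\mathbf X_{\mathrm{pa}(j)})$. Flipping digit $i$ moves $\xi_j$ by $2^{-i}$, and so carries it across the threshold with probability at most $2^{1-i}$. In that case the response moves by $d(F(\mathbf X^{j,+}),F(\mathbf X^{j,-}))$, and otherwise it does not move. Summing over $i$ and $j$ gives $\mathrm{as}(F')\le2\,\mathrm{as}^*(F)$.

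Generate $Y$ from $\mathbf X$ with independent randomness, so that $\mathrm{MI}(Y;\mathbf W)=\mathrm{MI}(Y;\mathbf X)$. Theorem 2, applied to $F'$, yields a predictor that reads at most $L^3\mathrm{MI}(Y;\mathbf X)$ digits and has the claimed error. Let $J$ be the set of inputs to which these digits belong, and let $A$ consist of $J$ and the parents of its elements. Then $|A|\le(\kappa+1)|J|$.

Given $\mathbf X$, the $\xi_j$ are independent, and $\xi_j$ is uniform on an interval determined by $X_j$ and $\mathbf X_{\mathrm{pa}(j)}$. The predictor is therefore conditionally independent of $\mathbf X$ given $\mathbf X_A$. Inequality (3) does not require independent inputs, and it completes the proof in this case.

In general, round all values of the $p_j$ to multiples of $2^{-b}$. Keep the conditional distribution of $Y$ given $\mathbf X$, defined arbitrarily at vectors of probability zero. Every quantity in the theorem converges to its original value as $b\to\infty$. Some set $A$ occurs for infinitely many $b$, and this set satisfies both bounds. ∎

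## E Proof of Theorem 4

For $B\subseteq[n]$, let $\mathbf X^B$ be obtained from $\mathbf X$ by redrawing the entries in $B$ independently. For any response $F$ and any set $J$,

$$\mathrm{err}_F(J\setminus B)\le\mathrm{err}_F(J)+\mathbb E\big[d(F(\mathbf X),F(\mathbf X^B))\big].\tag{8}$$

To see this, apply the best predictor for $J$ to $\mathbf X^B$, and use (3) and the triangle inequality. Furthermore,

$$\mathbb E\big[d(F(\mathbf X),F(\mathbf X^B))\big]\le\min\Big(\sum_{j\in B}2p_j(1-p_j)I_j(F),\ 2\,\mathrm{err}_F([n]\setminus B)\Big).\tag{9}$$

The first bound follows by redrawing one entry at a time. The second holds because a predictor that ignores $B$ takes the same value at $\mathbf X$ and $\mathbf X^B$.

Write $M_{ij}=\mathrm{MI}(f_i(\mathbf X);X_j)$. Since $f_i$ is unate, the probabilities of $f_i(\mathbf X)=1$ given $X_j=1$ and given $X_j=-1$ differ by exactly $I_j(f_i)$; compare Proposition 3 of [2]. Hence (1) gives $M_{ij}\ge2p_j(1-p_j)I_j(f_i)^2$, and so

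$$2p_j(1-p_j)I_j(f_i)\le\sqrt{M_{ij}}.\tag{10}$$

By independence of the inputs, $\sum_jM_{ij}\le1$. Thus $\sum_jD(j)\le m$, and $D(j)\le m/k$ for $j\notin A_k$.

Let $B=A\setminus A_k$. Theorem 2, applied to $f_i$, gives a set $J_i$ with $|J_i|\le L^3$ and $\mathrm{err}_{f_i}(J_i)\le3\epsilon\,\mathrm{as}(f_i)$. Remove $B\cap J_i$ from $J_i$. By (8), (9), (10) and the Cauchy–Schwarz inequality,

$$\mathrm{err}_{f_i}([n]\setminus B)\le\mathrm{err}_{f_i}(J_i\setminus B)\le3\epsilon\,\mathrm{as}(f_i)+\Big(L^3\sum_{j\in B}M_{ij}\Big)^{1/2}.$$

For the normalized Hamming distance, $\mathrm{err}_F$ is the mean of the $\mathrm{err}_{f_i}$. Averaging over $i$ and using concavity of the square root gives

$$\mathrm{err}_F([n]\setminus B)\le3\epsilon\,\mathrm{as}(F)+\sqrt{L^3|A|/k}\le3\epsilon\,\mathrm{as}(F)+\epsilon.$$

Since $A\setminus B\subseteq A_k$, the first claim follows from (8) with $J=A$ and the second bound in (9).

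For the second claim, take $A$ from Theorem 2 with $Y=F(\mathbf X)$. Then $k\ge L^4|A|$, and the first claim gives $\mathrm{err}_F(A_k)\le\eta$. By Fano's inequality and concavity of $h$,

$$\sum_iH(f_i(\mathbf X)\mid\mathbf X_{A_k})\le\sum_ih\big(\mathrm{err}_{f_i}(A_k)\big)\le m\,h(\eta).\qquad∎$$

## F Proof of Theorem 5

Distinct nodes read distinct data bits, so $H(F(\mathbf X))=m$. Taking $Q=\{i\}$ in (4) shows that the address bit $a_i$ has influence at most $1/\ell$. For every address vector, exactly $m$ data bits are read, and flipping one of them moves the response by at most $1/m$. Hence $\mathrm{as}(F)\le2$.

Let $|A|\le2^{\ell/8}m$. We show that, for large $\ell$,

$$\mathrm{err}_F(A)\ge\frac{\log_2\ell}{4\ell}.\tag{11}$$

Call a node *known* if the data bit it reads belongs to $A$. By Hoeffding's inequality, at most a fraction $e^{-\ell/8}$ of the nodes have $|S|<\ell/4$. A data bit with $|S|\ge\ell/4$ is read with probability at most $2^{-\ell/4}$. The expected fraction of known nodes is therefore at most $e^{-\ell/8}+2^{-\ell/8}$. By Markov's inequality, with probability at least $3/4$ over the address bits, this fraction is at most $1/(2\sqrt\ell)$.

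Condition on such an address vector and on $\mathbf X_A$. The prediction is then fixed, while the states of the unknown nodes are independent and uniform. Let $|Q|\le\frac12\log_2\ell$. There are $m2^{-|Q|}\ge m/\sqrt\ell$ nodes with $S\cap Q=\emptyset$, and at least $m/(2\sqrt\ell)$ of them are unknown. By Hoeffding's inequality, at least a quarter of these unknown nodes are predicted wrongly, except with probability at most $\exp(-m/(16\sqrt\ell))$. Since $m\ge2^\ell$ and there are at most $2^\ell$ sets $Q$, this holds for all such $Q$ at once with probability at least $3/4$.

Thus, with probability at least $1/2$, the distance (4) between the response and the prediction is at least

$$\min\Big(\frac{\log_2\ell}{2\ell},\frac1{8\sqrt\ell}\Big)=\frac{\log_2\ell}{2\ell}.$$

This proves (11).

For small $\epsilon$, our choice of $\ell$ satisfies $\ell\ge1/\epsilon$ and $2^{\ell/8}\ge\epsilon^{-1/(250\epsilon)}$. The right-hand side of (11) is then at least $25\epsilon/4$, which exceeds $3\epsilon\,\mathrm{as}(F)$. This proves the lower bound on $k_F$, and shows that Theorem 2 fails with $\epsilon^{-1/(750\epsilon)}$ in place of $L$.

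Finally, Appendix C derives Theorem 2 from Theorem 1(a) for any value $L\ge\epsilon^{-2}$, and (b) implies (a) by taking expectations. Both parts of Theorem 1 therefore fail with this value as well. ∎
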